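# Sharp width requirements for deep neural network surrogates of point values in shape uncertainty quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution of an elliptic interface problem at $N$ points that a random interface can cross. The interface has $d$ uniformly distributed Fourier coefficients decaying like $j^{-p}$, $p>3/2$. We ask how well networks of width $W$ and unlimited depth approximate these point values, in mean square and uniformly in $d$. The best error is $W^{-s+o(1)}$, and we determine $s$ in three regimes. For any fixed $\theta\in(0,1)$, it equals $2p-3/2$ if $N\le W^{1-\theta}$, it equals $p$ if $\theta W\le N\le(1-\theta)W$, and it equals $3/2$ if $N\ge(1+\theta)W$. We also determine the rate of the best linear reduction of the parameter space. For few points it is strictly faster than Karhunen–Loève truncation, while for many points truncation is optimal.

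## 1 Introduction

When the shape of an inclusion is uncertain, it is commonly described by a long vector $y$ of random coefficients, and one looks for a cheap surrogate of the map from $y$ to a quantity of interest. Point values near the boundary of the inclusion are a difficult case. The gradient of the solution jumps across the interface, so each point value has a kink at those $y$ for which the interface passes through the point [18].

Small shape variations can be handled by shape calculus [7]. For large ones, the problem is mapped to a fixed geometry [24], where the solution is analytic in $y$ [8, 10]. Analyticity gives dimension-independent bounds on network size [20], recently extended to general shape-to-solution maps by Harbrecht and Schwab [9]. These shape results concern the mapped solution. They also require the $C^1$-norms of the shape modes to be summable, which here means $p>2$.

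Scarabosio [19] proposed deep networks for the point values in the physical domain. Using [17], she obtained size bounds whose exponent depends on $d$ and which are linear in the number $N$ of points. In her experiments the error hardly depends on $d$ for $p=2,3$, and it appears to grow like $\log N$.

Those experiments have up to 64 inputs and 64 outputs, but only 10 neurons per hidden layer. Such a network sees ten linear functionals of $y$, and its output lies in a ten-dimensional affine space. Neither depth nor training removes these restrictions. This leads to our question: *what accuracy does a given width allow, and how does it depend on the number of points?*

Universality theorems for narrow networks [6, 12] need a width above the input dimension and do not answer this. The restriction on the input is studied in the theory of active subspaces [4, 25] and projected networks [16]. There, Poincaré inequalities bound the error from above by eigenvalues of a gradient covariance matrix. We borrow the use of the Poincaré inequality, but we also need explicit rates, and lower bounds against all linear functionals. The restriction on the output was exploited in [15] for transport problems with discontinuities, and Subsection 4.4 starts from the same observation. A gain in the truncation rate is known for expected values [13], whereas the gain below concerns the random variable itself. We know of no earlier matching bounds for width or for linear dimension reduction in shape uncertainty quantification.

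Our contributions are: (1) the exact convergence exponent with respect to the width in three regimes of $N$, including a jump at $N/W=1$; (2) explicit linear functionals, independent of the source and the contrast, that raise the exponent from $p$ to $2p-3/2$ for few points; (3) a proof that no linear functionals give a better exponent, and that for many points none improve on $p$. The results hold for all $p>3/2$, including the range $p\le2$ in which the interfaces are not uniformly Lipschitz.

Section 2 introduces the model and estimates the shape derivatives of a point value. Section 3 states the rates and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Stochastic interface problem

We describe the interface in Subsection 2.1 and the equation in Subsection 2.2. In Subsection 2.3 we use a domain mapping supported in a thin strip, and in Subsection 2.4 we examine the first two shape derivatives.

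Constants $c,C>0$ may depend on the data and on fixed auxiliary parameters. They never depend on $d$, $N$, $W$ or the frequency cutoff $K$. We write $X\lessapprox Y$ if $X\le C_\epsilon K^\epsilon Y$ for every $\epsilon>0$. A quantity is *negligible* if it decays faster than every power of the large parameter at hand.

### 2.1 Parametrization of the interface

Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain, let $d\ge4$ be even, and let $y$ be uniformly distributed on $[-1,1]^d$. As in the experiments of [19], the radius of the interface is

$$r(y;\varphi)=r_0+b\sum_{j=1}^{d/2}j^{-p}\big(y_{2j-1}\sin j\varphi+y_{2j}\cos j\varphi\big).\tag{1}$$

**Assumption 2.1.** We have $p>3/2$ and $b>0$. With $r_\pm=r_0\pm\sqrt2\,b\sum_{j\ge1}j^{-p}$, we have $r_->0$ and $\{|x|\le r_+\}\subset D$.

This assumption holds throughout. Fix $0<\gamma<\min\{1,p-3/2\}$, and denote the periodic $C^{1,\gamma}$-norm by $\|\cdot\|_*$. Distances between angles are taken modulo $2\pi$.

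**Lemma 2.2.** *Let $\delta$ be the sum of the terms of (1) over any set of frequencies $j\ge K\ge1$.*

1. *For $0\le\beta<p-1/2$ and $\lambda>0$, $\ \mathbb P(\|\delta\|_{C^\beta}>\lambda K^{\beta+1/2-p})\le CKe^{-c\lambda^2}$.*
2. *For every $\epsilon>0$, $\ \mathbb P(\|\delta\|_*\le\epsilon)\ge c_\epsilon>0$.*
3. *Given $y_3,\dots,y_d$, the variable $r(y;\varphi)$ has a density bounded by $C$. If $|\varphi-\varphi'|\ge\epsilon$, the pair $(r(y;\varphi),r(y;\varphi'))$ has a density bounded by $C_\epsilon$.*

*Proof.* Part 1 is the Salem–Zygmund argument [11]. Consider the frequencies in $[L,2L)$. By Bernstein's inequality, the $C^\beta$-norm of their sum is at most $CL^\beta$ times its maximum on a grid of $CL$ points. By Hoeffding's inequality, this maximum exceeds $\mu L^{1/2-p}$ with probability at most $CLe^{-c\mu^2}$. Sum over $L=2^iK$ with $\mu=c\lambda2^{\kappa i}$, where $0<\kappa<p-1/2-\beta$.

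By part 1, the frequencies above some $K_\epsilon$ contribute at most $\epsilon/2$ to $\|\delta\|_*$ with probability at least $1/2$. The remaining coefficients are independent of these and are small with positive probability. This gives part 2.

The first claim of part 3 follows from the term $j=1$. For the second, the vectors $(\sin\varphi,\cos\varphi,\sin2\varphi,\cos2\varphi)$ at distinct angles are linearly independent. By compactness, some $2\times2$ minor is bounded away from zero when the angles are $\epsilon$-separated. ∎

### 2.2 Model problem

By a *radius* we mean a smooth periodic function $r$ with values in $[r_-,r_+]$, and we set $M=M(r)=2+\|r\|_*$. Let $\Gamma_r$ be the curve $|x|=r(\arg x)$. Fix $f\in C^\infty(\overline D)$ and a contrast $a>0$, $a\ne1$. Let $\alpha=a$ inside $\Gamma_r$ and $\alpha=1$ outside, and let $u_r\in H_0^1(D)$ solve

$$-\nabla\cdot(\alpha\nabla u_r)=f.$$

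The quantity of interest is $q=(q_k)_{k=0}^{N-1}$, where

$$q_k(y)=u_{r(y)}(x_k),\qquad x_k=r_0(\cos\varphi_k,\sin\varphi_k),\qquad\varphi_k=\varphi_0+2\pi k/N.$$

On $\Gamma_r$ we denote the unit tangent by $\tau$, the outer normal by $\nu$, and the flux by $Jv=\alpha\partial_\nu v$. The next assumption is used only for lower bounds.

**Assumption 2.3.** The nominal flux $Ju_{r_0}$ is nonzero at $x_0$ and almost everywhere on the circle $|x|=r_0$.

The jump of $\partial_\nu u$ is $(1-1/a)Ju$, so this says that the kinks are present. Suppose that $f$ is real analytic and has nonzero integral over the nominal disc, as in [19]. Then the flux is analytic with nonzero mean, and the assumption holds for all but finitely many $\varphi_0$.

We use two known results. First, let $\alpha$ take the values $1$ and $a$ on the two sides of the graph of a function $\phi$ with $\|\phi'\|_{C^\gamma}\le1$. If $v\in H^1(B_2)$ solves $-\nabla\cdot(\alpha\nabla v)=F_0-\nabla\cdot F_1$ in the disc $B_2$, then, with $F=(F_0,F_1)$,

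$$\begin{aligned}\|v\|_{W^{1,s}(B_1)}&\le C\big(\|v\|_{L^2(B_2)}+\|F\|_{L^s(B_2)}\big),&&2\le s<\infty,\\ \|v\|_{C^{l+1,\gamma}_{\rm pw}(B_1)}&\le C\big(\|v\|_{L^2(B_2)}+\|F\|_{C^{l,\gamma}_{\rm pw}(B_2)}\big),&&l\ge0.\end{aligned}\tag{2}$$

See [5, 14, 23]. The subscript pw denotes norms taken on each side of the interface, and the second constant depends on $l$ and $\|\phi'\|_{C^{l,\gamma}}$. Second, the Green function $G_x$ satisfies, uniformly in $r$ [21],

$$|G_x(z)|\le C(1+|\log|z-x||),\qquad|G_x(z)-G_x(z')|\le C\quad\text{if }|z-z'|<|z-x|/2.\tag{3}$$

In particular, $u_r$ is uniformly bounded.

Fix a closed annulus $\mathcal A\subset D\setminus\{0\}$ whose interior contains $\{r_-\le|x|\le r_+\}$. The *offset* of $x\in\mathcal A$ is $t(x)=|x|-r(\arg x)$. For $x,z\in\mathcal A$ we have

$$|z-x|\ge cM^{-1}\big(|t(z)-t(x)|+|\arg z-\arg x|\big).\tag{4}$$

Write $\bar\nabla v=(v,\nabla v)$. For $F$ supported in $\mathcal A$, define $TF=\bar\nabla v|_{\mathcal A}$, where $v\in H_0^1(D)$ satisfies $\int\alpha\nabla v\cdot\nabla\psi=\int F\cdot\bar\nabla\psi$ for all $\psi\in H_0^1(D)$.

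**Lemma 2.4.** *For every radius $r$ and all $x,z\in\mathcal A$:*

1. *$\|u_r\|_{C^{1,\gamma}_{\rm pw}(\mathcal A)}\le M^C$, $\ |\nabla^2u_r(z)|\le M^C|t(z)|^{\gamma-1}$, and $|\bar\nabla G_x(z)|\le M^C|z-x|^{-1}$.*
2. *$T$ is bounded on $L^s(\mathcal A)^3$ for $1<s<\infty$, with norm at most $M^{C_s}$.*
3. *As a function of the angle, $Ju_r\to Ju_{r_0}$ uniformly when $\|r-r_0\|_*\to0$.*

*Proof.* After rotation and rescaling, (2) applies on discs of radius at most $M^{-C}$. Covering $\mathcal A$ by $M^C$ such discs and using the energy estimate gives the first bound in part 1, and part 2 for $s\ge2$. The case $s<2$ follows because $T$ is symmetric.

The bound on $\nabla^2u_r(z)$ is the interior estimate for $u_r$ minus its affine Taylor polynomial at $z$. For the Green function, apply (2) and (3) to $G_x-G_x(z)$ on a disc of radius $M^{-C}|z-x|$. Part 3 follows from part 1, the Arzelà–Ascoli theorem and the convergence $u_r\to u_{r_0}$ in $H^1$. ∎

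### 2.3 Formulation on a reference configuration

We use an arbitrary radius $r$ as reference. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$. For small $w>0$ and a perturbation $\eta$ of the radius, put

$$V_\eta(z)=\eta(\arg z)\,\chi(t(z)/w)\,\frac z{|z|},\qquad\Phi=\mathrm{id}+V_\eta .$$

The field $V_\eta$ is supported in the strip $S=\{|t(z)|<w\}$, and

$$e_\eta:=|V_\eta|+|\nabla V_\eta|\le C\big(M|\eta|/w+|\eta'|\big)\mathbf 1_S.\tag{5}$$

If $\|e_\eta\|_\infty$ is small, $\Phi$ is a diffeomorphism taking $\Gamma_r$ to $\Gamma_{r+\eta}$. The function $\hat u_\eta=u_{r+\eta}\circ\Phi$ then satisfies

$$\int_D\alpha(I+B)\nabla\hat u_\eta\cdot\nabla\psi=\int_D\hat f\psi\qquad\text{for all }\psi\in H_0^1(D),\tag{6}$$

where $I+B=(\det\nabla\Phi)(\nabla\Phi)^{-1}(\nabla\Phi)^{-\top}$ and $\hat f=(f\circ\Phi)\det\nabla\Phi$.

**Proposition 2.5.** *Let $x\in\mathcal A$ have offset $t$, and let $U(\eta)=\hat u_\eta(x)$. For every $\epsilon>0$ there is $C$ such that, if $\|e_\eta\|_\infty\le M^{-C}$, then*

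$$|U'(\eta)[\eta_1]|\le M^Cw^{1-\epsilon}\|e_{\eta_1}\|_\infty,\qquad|U''(\eta)[\eta_1,\eta_2]|\le M^Cw^{1-\epsilon}\|e_{\eta_1}\|_\infty\|e_{\eta_2}\|_\infty.\tag{7}$$

*If also $|t|\ge2w$, then*

$$|U''(\eta)[\eta_1,\eta_2]|\le M^Cw^{1/2-\epsilon}|t|^{-1/2}\|e_{\eta_1}\|_\infty\|e_{\eta_2}\|_{L^2}.\tag{8}$$

*Proof.* The function $F=(\hat f-f,-\alpha B\nabla\hat u_\eta)$ is supported in $S$, and (6) gives $\bar\nabla(\hat u_\eta-u_r)=TF$. Hence

$$U(\eta)-U(0)=\int_SF\cdot\bar\nabla G_x,\qquad F=(I-\mathcal BT)^{-1}F^0,$$

where $\mathcal B(v_0,v_1)=(0,-\alpha Bv_1)$ and $F^0=(\hat f-f,-\alpha B\nabla u_r)$.

Pointwise, $\mathcal B$ and $F^0$ are smooth functions of $(V_\eta,\nabla V_\eta)$ that vanish at zero. Their first and second derivatives with respect to $\eta$ are bounded pointwise by $M^Ce_{\eta_i}$ and $M^Ce_{\eta_1}e_{\eta_2}$. By Lemma 2.4 and a Neumann series, $(I-\mathcal BT)^{-1}$ has norm at most 2 on each of the finitely many Lebesgue spaces used below. This gives $\|F'[\eta_1]\|_{L^s}\le M^C\|e_{\eta_1}\|_\infty$.

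Every term of $F''$ is a composition of $T$, this inverse and multiplications, in which each direction occurs once. Hölder's inequality at the factor containing $\eta_2$ gives

$$\|F''[\eta_1,\eta_2]\|_{L^s}\le M^C\|e_{\eta_1}\|_\infty\|e_{\eta_2}\|_{L^{s_1}},\qquad1<s<s_1\le\infty.$$

For the conjugate exponent $s'$, Lemma 2.4 and (4) give

$$\int_S|\bar\nabla G_x|^{s'}\le M^C\int_{-w}^w|t-t'|^{1-s'}\,dt'.$$

If $s'<2$, this is at most $M^Cw^{2-s'}$. Taking $s'$ close to 1 and $s_1=\infty$ proves (7). If $|t|\ge2w$, it is at most $M^Cw|t|^{1-s'}$. Taking $s'$ slightly above 2 and $s_1=2$ proves (8). ∎

### 2.4 Shape derivatives of the point evaluation

Write $Q_x(r)=u_r(x)$. We recall the first shape derivative $\dot u$ in the direction $\eta$; see [1, 7]. It is harmonic off $\Gamma_r$ and vanishes on $\partial D$. With the normal displacement $\omega=\eta r(r^2+r'^2)^{-1/2}$, its jumps, outer minus inner, are

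$$[\dot u]=-(1-1/a)\,\omega Ju,\qquad[\alpha\partial_\nu\dot u]=(1-a)\,\partial_\tau(\omega\,\partial_\tau u).\tag{9}$$

For $x\notin\Gamma_r$, Green's formula turns this into Hadamard's formula

$$Q_x'(r)[\eta]=\int_0^{2\pi}h_{r,x}\,\eta\,d\varphi,\qquad h_{r,x}=(1-a)\,r\,\big(\partial_\tau u\,\partial_\tau G_x+a^{-1}Ju\,JG_x\big).\tag{10}$$

**Lemma 2.6.** *Let $x\in\mathcal A\setminus\Gamma_r$.*

1. *If $r$ is a trigonometric polynomial of degree at most $K$ and $\varrho=|t(x)|+|\varphi-\arg x|$, then*
$$|\partial_\varphi^lh_{r,x}(\varphi)|\le M^{C_l}\varrho^{-1}(K+\varrho^{-1})^l,\qquad l\ge0.$$
2. *Let $x$ lie outside the inclusion, and let $z\in\Gamma_r$ be a nearest point. As $|z-x|\to0$, uniformly for bounded $M$,*
$$|z-x|\,\partial_\tau G_x(z)\to0,\qquad|z-x|\,JG_x(z)\to\frac a{\pi(1+a)}.$$

*Proof.* For part 1, rescale a disc of radius $M^{-C_l}\min\{K^{-1},|z-x|\}$ about $z\in\Gamma_r$. By Bernstein's inequality, the rescaled interface has bounded derivatives up to order $l+2$. Apply (2) to $u-u(z)$ and $G_x-G_x(z)$, whose sizes are controlled by Lemma 2.4 and (3). The one-sided derivatives then satisfy

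$$|\nabla^{l+1}u(z)|\le M^{C_l}(K+|z-x|^{-1})^l,\qquad|\nabla^{l+1}G_x(z)|\le M^{C_l}|z-x|^{-1}(K+|z-x|^{-1})^l.$$

Now differentiate (10) and use (4).

For part 2, take any sequence of such configurations, and move and dilate them so that $z=0$ and $x=(0,1)$. The interfaces converge locally to the horizontal axis. The functions $G_x-G_x(z)$ have gradients bounded by $C|\cdot-x|^{-1}$, and they are bounded in $C^{1,\gamma}_{\rm pw}$ near $0$. A subsequence therefore converges, together with its one-sided gradients at $0$, to a solution of the flat problem with a unit source at $x$ and at most logarithmic growth.

The method of images gives one such solution, equal to $-\frac1{\pi(1+a)}\log|\cdot-x|$ in the lower half-plane. The difference of the two solves the homogeneous equation in $\mathbb R^2$ and grows at most logarithmically. It is constant by the De Giorgi–Moser oscillation estimate. This identifies both limits. ∎

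Let $H_K(r,x)$ be the matrix of $Q_x''(r)$ in the basis $\sin j\varphi,\cos j\varphi$, $K<j\le2K$. We denote the operator norm by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. The next result shows that a fixed proportion of the singular values of this matrix can be of order $K$.

**Proposition 2.7.** *Let Assumption 2.3 hold, and let $r_*=r_0-\epsilon_*\cos(\varphi-\varphi_0)$ with $\epsilon_*\in(0,b)$ fixed and small. For large $K$,*

$$\|H_K(r_*,x_0)\|\le CK,\qquad\|H_K(r_*,x_0)\|_F^2\ge cK^3.$$

*Moreover, $K^{-1}\|H_K(r,x)-H_K(r_*,x_0)\|\to0$ as $\|r-r_*\|_*+|x-x_0|\to0$, uniformly in large $K$.*

*Proof.* We first prove the upper bound and the continuity. With $r_*$ as reference, use the mapping $\mathrm{id}+V_{r-r_*}+V_\eta$. For the first field take a fixed strip $S_0$ at positive distance from $x_0$. For the second take $w=1/K$.

Let $\mathsf a$ and $\mathsf l$ be the two sides of (6), and let $\hat G$ be the mapped Green function. Subscripts denote derivatives at $\eta=0$ in the directions $\eta_1,\eta_2$. Then

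$$\mathsf a(\hat u_i,\psi)=\mathsf l_i(\psi)-\mathsf a_i(\hat u,\psi),$$

$$Q_x''(r)[\eta_1,\eta_2]=\mathsf l_{12}(\hat G)-\mathsf a_{12}(\hat u,\hat G)-\mathsf a_1(\hat u_2,\hat G)-\mathsf a_2(\hat u_1,\hat G).$$

The coefficients of $\mathsf a_i,\mathsf l_i$ are $O(e_{\eta_i})$, and those of $\mathsf a_{12},\mathsf l_{12}$ are $O(e_{\eta_1}e_{\eta_2})$. The functions $\bar\nabla\hat u$ and $\bar\nabla\hat G$ are bounded in $C^\gamma_{\rm pw}(S_0)$. For directions of degree at most $2K$, the energy estimate for $\hat u_i$ and (5) give

$$|Q_x''(r)[\eta_1,\eta_2]|\le C\|e_{\eta_1}\|_{L^2}\|e_{\eta_2}\|_{L^2}\le CK\|\eta_1\|_{L^2}\|\eta_2\|_{L^2}.$$

As $(r,x)\to(r_*,x_0)$, the coefficient of $\mathsf a$ converges uniformly, and the other coefficients change by $o(1)e_{\eta_i}$ and $o(1)e_{\eta_1}e_{\eta_2}$. The functions $\bar\nabla\hat u$ and $\bar\nabla\hat G$ do not depend on $K$, and they converge uniformly on $S_0$ by Arzelà–Ascoli. The same estimate therefore holds for the difference of the Hessians, with $o(1)$ in place of $C$.

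For the Frobenius norm we compute a principal symbol on the fixed smooth curve $\Gamma_{r_*}$. The inner and outer Dirichlet-to-Neumann maps, both taken with the normal $\nu$, are classical pseudodifferential operators with principal symbols $|\xi|$ and $-|\xi|$, where $\xi$ is dual to arc length [22]. Solving (9) shows that the map from $\omega$ to the inner trace of $\dot u$ has principal symbol

$$\mu\,\big(a^{-1}Ju+\mathrm i\,\partial_\tau u\,\operatorname{sgn}\xi\big),\qquad\mu=\frac{a-1}{a+1}.$$

The variations of $\partial_\tau u$ and $Ju$ are thus first-order operators in $\omega$. The real parts of their principal symbols are $-\mu\,\partial_\tau u\,|\xi|$ and $\mu\,Ju\,|\xi|$. The motion of the base point and of $\tau,\nu$ does not affect these, since it adds only real differential operators of order at most one. The same computation applies to $G=G_{x_0}$.

By (10), the variation of $h_{r,x_0}$ in the direction $e^{\mathrm ij\varphi}$, $j>0$, is $j\,s(\varphi)e^{\mathrm ij\varphi}+O(1)$ in $L^2$, where $s$ is smooth and

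$$\operatorname{Re}s=\frac{2(a-1)^2}{a+1}\,\frac{r_*^2}{r_*^2+r_*'^2}\,\big(\partial_\tau u\,\partial_\tau G-a^{-1}Ju\,JG\big).$$

For small $\epsilon_*$ this is nonzero at the point nearest to $x_0$, by Lemmas 2.4 and 2.6(2). Hence some Fourier coefficient of $s$, say the $l$-th, is nonzero. In the exponential basis, at least $K-|l|$ entries of $H_K(r_*,x_0)$ then have modulus at least $cK$. ∎

Finally we describe the kink along a direction of frequency one.

**Lemma 2.8.** *Let $|x|=r_0$ and $\eta=\cos(\cdot-\psi)$. Let $s$ range over an interval on which $r+s\eta$ is a radius with bounded $M$, and let $t_s$ be the offset of $x$ with respect to this radius. The function $s\mapsto Q_x(r+s\eta)$ is continuous, and its second derivative is $O(|t_s|^{\gamma-1})$ where $t_s\ne0$. If $\psi=\arg x$, its first derivative has a jump of modulus at least $c|Ju_{r+s\eta}(x)|$ where $t_s=0$.*

*Proof.* It suffices to work near $s=0$. In the definition of $V=V_\eta$, replace the cutoff by a fixed function of $|z|$ that is supported in $\mathcal A$ and equals one near $[r_-,r_+]$. Then $V$ has bounded derivatives of every order.

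Differentiating (6) and applying (2) shows that the first two $s$-derivatives of $\hat u_{s\eta}$ are bounded in $C^{1,\gamma}_{\rm pw}(\mathcal A)$. Since $Q_x(r+s\eta)=\hat u_{s\eta}(x-sV(x))$, the chain rule and Lemma 2.4(1) give the bound. The jump has modulus $|1-1/a|\,|Ju(x)|\,|V(x)\cdot\nu|$, and $|V(x)\cdot\nu|\ge c$ when $\psi=\arg x$. ∎

## 3 Deep neural network surrogates of bounded width

We define the approximation errors in Subsection 3.1 and state their rates in Subsection 3.2. The upper bounds are proved in Subsection 3.3.

### 3.1 Preliminaries and notation

Fix a ReLU or leaky ReLU activation $\rho(s)=\max\{\beta s,s\}$, $0\le\beta<1$.

**Definition 3.1.** A *network of width $W$* is a map $\Psi=\mathcal T_L\circ\rho\circ\cdots\circ\rho\circ\mathcal T_1$, where $L\ge2$, the $\mathcal T_i$ are affine, and all intermediate dimensions are at most $W$. We set

$$\mathcal E(W,N,d)=\inf_\Psi\Big(\frac1N\mathbb E|q-\Psi(y)|^2\Big)^{1/2},\qquad\mathcal D(W,N,d)=\inf_{A,g}\Big(\frac1N\mathbb E|q-g(Ay)|^2\Big)^{1/2}.$$

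The first infimum is over networks of width $W$ with any depth and weights. The second is over $A\in\mathbb R^{W\times d}$ and measurable $g:\mathbb R^W\to\mathbb R^N$.

Thus $\mathcal D$ is the error of the best reduction to $W$ linear functionals. Taking $A$ from the first layer shows that $\mathcal E\ge\mathcal D$. If the point values are bounded away from zero, our error measure is equivalent to the relative error used in [19].

By Kidger and Lyons [12, Theorem 3.2], networks of width $m+N+2$ are dense in $C(\mathcal K;\mathbb R^N)$ for every compact $\mathcal K\subset\mathbb R^m$. Continuous functions are dense in $L^2$, so:

$$\text{if }\operatorname{rank}A+N+2\le W,\text{ then }\mathbb E[q\,|\,Ay]\text{ is an }L^2\text{-limit of networks of width }W.\tag{11}$$

### 3.2 Convergence rates with respect to the width

**Theorem 3.2.** *Let $\theta\in(0,1)$ and $\epsilon>0$. For the lower bounds, let Assumption 2.3 hold. There are $c,C,W_0$, independent of $N$ and $d$, such that the following hold for $W\ge W_0$.*

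*(i) Few points:*
$$\mathcal E\le CW^{-(2p-3/2)+\epsilon}\ \text{ if }N\le W^{1-\theta},\qquad\mathcal E\ge\frac{cW^{-(2p-3/2)}}{(\log W)^2}\ \text{ for all }N,\text{ if }d\ge CW.$$

*(ii) A number of points proportional to the width:*
$$\mathcal E\le CW^{-p+\epsilon}\ \text{ if }N\le(1-\theta)W,\qquad\mathcal E\ge cW^{-p-\epsilon}\ \text{ if }N\ge\theta W\text{ and }d\ge W^{1+\theta}.$$

*(iii) More points than the width:*
$$\mathcal E\le CW^{-3/2}\ \text{ for all }N,\qquad\mathcal E\ge cW^{-3/2}\ \text{ if }N\ge(1+\theta)W.$$

*Parts (i) and (ii) also hold for $\mathcal D$, and for $\mathcal D$ the upper bound in (ii) holds for all $N$.*

The proof occupies Subsection 3.3 and Section 4. We first note two consequences, both under Assumption 2.3.

**Corollary 3.3.** *The smallest width that gives $\mathcal E\le\varepsilon$ for every $d$ is*

$$\varepsilon^{o(1)}\max\big\{\varepsilon^{-2/(4p-3)},\ \min\{N,\varepsilon^{-2/3}\}\big\}\qquad\text{as }\varepsilon\to0,$$

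*uniformly in $N$.*

*Proof.* For sufficiency, use (i) if $N\le\varepsilon^{-2/3}$ and (iii) otherwise. The lower bound in (i) forces the first term. The lower bound in (iii) forces $W\ge N/2$ or $W\ge c\varepsilon^{-2/3}$. ∎

**Corollary 3.4.** *Suppose that $q_k(y)$ is instead approximated by $\Psi(y,x_k)$, where $\Psi$ is a scalar network of width $W$. For $N\ge\theta W$ and $d\ge W^{1+\theta}$, the best error is $W^{-p+o(1)}$.*

*Proof.* The first layer still sees only $W$ functionals of $y$, so the error is at least $\mathcal D$. For the upper bound, use Proposition 3.5(1) below and the density theorem, with inputs $(y_1,\dots,y_{2K},x_k)$ and $K=\lfloor W/4\rfloor$. ∎

### 3.3 Upper bounds

Split $y=(y_\le,y_>)$, where $y_\le=(y_1,\dots,y_{2K})$. Keeping only $y_\le$ is the Karhunen–Loève truncation.

**Proposition 3.5.** *Uniformly in $k$, the following hold.*

1. *$\|q_k-\mathbb E[q_k\,|\,y_\le]\|_{L^2}\lessapprox K^{-p}$.*
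2. *Let $\kappa>0$ and $N\le K$. There is a matrix $A$ of rank at most $CK^{1+\kappa}\log K$, independent of $f$ and $a$, such that $\|q_k-\mathbb E[q_k\,|\,Ay]\|_{L^2}\lessapprox K^{3/2-2p}$.*

*Proof.* We may assume that $K$ is large and $d>2K$. Write $r(y)=r+\delta$, where $r=r(y_\le,0)$. Let $\mathcal G$ be the event on which $M(r)\le\log K$ and

$$K\|\delta\|_\infty+\|\delta'\|_\infty\le K^{3/2-p}\log K.\tag{12}$$

Its complement has negligible probability by Lemma 2.2. Any approximation can be clipped to the bounded range of $q_k$, so it suffices to construct approximations on $\mathcal G$. There, $M^C\lessapprox1$.

*Step 1: expansion.* Let $x=x_k$ and $t=r_0-r(\varphi_k)$. The variable $t$ depends only on $y_\le$ and has a bounded density.

If $|t|\ge2/K$, take $w=1/K$ and $\hat x=x$. Otherwise take $w=6/K$ and $\hat x=x-\delta(\varphi_k)x/|x|$; by (12), the offset of $\hat x$ is then at most $w/2$ in modulus. In both cases $\hat x+V_\delta(\hat x)=x$, so $q_k=\hat u_\delta(\hat x)$. Also $\|e_\delta\|_\infty\lessapprox K^{3/2-p}$, so Proposition 2.5 applies at $\hat x$. Almost surely $\hat x\notin\Gamma_r$, and Taylor's formula gives

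$$q_k=u_r(\hat x)+(x-\hat x)\cdot\nabla u_r(\hat x)+\int h_{r,\hat x}\,\delta\,d\varphi+R.\tag{13}$$

*Step 2: the remainder.* We show that, for some function $\bar R$ of $y_\le$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}|R-\bar R|^2\big]\lessapprox K^{3-4p}.\tag{14}$$

The case $|t|<2/K$ has probability $O(1/K)$, and (7) gives $|R|\lessapprox K^{2-2p}$. Here we take $\bar R=0$.

Now fix $y_\le$ with $|t|\ge2/K$. A unit direction in $y_>$ corresponds to a perturbation $\eta$ with $K\|\eta\|_{L^2}+\|\eta'\|_{L^2}\le CK^{1-p}$. By (5), $\|e_\eta\|_{L^2}\lessapprox K^{1/2-p}$. The derivative of $R$ in this direction is $\int_0^1U''(s\delta)[\delta,\eta]\,ds$, so (8) gives

$$|\nabla_{y_>}R|\lessapprox K^{3/2-2p}|t|^{-1/2}$$

on the convex set defined by (12). Extend $R$ to the cube with the same Lipschitz constant, and let $\bar R$ be the mean of the extension. The Poincaré constant of the cube does not depend on its dimension. Hence the conditional mean square error is $\lessapprox K^{3-4p}/|t|$. Integrating over $|t|\ge2/K$ costs a factor $\log K$, and (14) follows.

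*Step 3: truncation.* If $|t|<2/K$, the first bound in (7) and Lemma 2.4 give $|q_k-u_r(x)|\lessapprox K^{1/2-p}$. If $|t|\ge2/K$, Lemma 2.6(1) gives

$$\mathbb E\Big[\Big(\int h_{r,x}\delta\Big)^2\,\Big|\,y_\le\Big]\le CK^{-2p}\|h_{r,x}\|_{L^2}^2\lessapprox K^{-2p}/|t|.$$

Each case contributes $\lessapprox K^{-2p}$ to the mean square error. Since $3-4p<-2p$, part 1 follows from (13) and (14).

*Step 4: graded functionals.* We use a geometrically graded mesh, as in $hp$ finite elements. Around each $\varphi_i$ take a central arc of radius $K^{-2p-1}$. Partition the rest of the circle into arcs $I$ with

$$|I|\le K^{-\kappa}\min\{K^{-1},\operatorname{dist}(I,\{\varphi_i\}_i)\}.$$

This needs at most $CK^\kappa(K+N\log K)$ arcs. Fix an integer $l\ge2p/\kappa$. Define $\mathcal I\delta$ to be $\delta(\varphi_i)$ on the central arc around $\varphi_i$. On every other arc, let it be the $L^2$-projection of $\delta$ onto polynomials of degree less than $l$. Let $Ay$ consist of $y_\le$ and the coefficients of $\mathcal I\delta$.

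Put $h=h_{r,\hat x}$. The first two terms of (13), $\bar R$ and $\int h\,\mathcal I\delta$ are functions of $Ay$. It remains to bound $\int h(\delta-\mathcal I\delta)$.

On the central arc around $\varphi_i$ we have $|\delta-\mathcal I\delta|\le|\varphi-\varphi_i|\le|\varphi-\varphi_k|$ and $|h|\lessapprox|\varphi-\varphi_k|^{-1}$. These arcs contribute $\lessapprox NK^{-2p-1}\le K^{-2p}$. On each other arc, symmetry of the projection and Lemma 2.6(1) give

$$\Big|\int_Ih(\delta-\mathcal I\delta)\Big|\le C|I|^{l+1}\sup_I|\partial_\varphi^lh|\lessapprox K^{-\kappa l}\frac{|I|}{\operatorname{dist}(I,\varphi_k)}.$$

The sum over these arcs is $\lessapprox K^{-2p}$. Part 2 now follows from (14). ∎

*Proof of the upper bounds in Theorem 3.2.* For (i), use Proposition 3.5(2) and (11) with $K=\lceil W^{1-2\kappa}\rceil$ and $\kappa$ small. For (ii), use Proposition 3.5(1) and (11) with $K=\lfloor\theta W/4\rfloor$. The bounds for $\mathcal D$ do not need (11).

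For (iii), let $K=\lfloor W/4\rfloor$. By Proposition 3.5(1) and (11), a network of width $W$ approximates the values at $K$ equispaced auxiliary points, each with error $\lessapprox K^{-p}$. Piecewise linear interpolation in the angle can be absorbed into its last affine map.

It remains to bound the interpolation error of the exact solution at $x_k$. Let $t=r_0-r(y;\varphi_k)$ and $M=M(r(y))$. Use the second derivative bound of Lemma 2.4 when $|t|\ge CM/K$, and the Lipschitz bound otherwise. The error is at most

$$M^C\min\{K^{-1},K^{-2}|t|^{-1}\}.$$

By Lemma 2.2, $M$ is bounded by a function of $y_3,\dots,y_d$ whose moments are all bounded, and given these variables $t$ has a bounded density. The mean square interpolation error is therefore $O(K^{-3})$. Since $p>3/2$, this proves (iii). ∎

## 4 Lower bounds

Subsection 4.1 provides a tool for arbitrary linear functionals. We apply it to the quadratic part of a point value in Subsection 4.2 and to the linear part in Subsection 4.3. Subsection 4.4 uses the kinks and the last layer. Assumption 2.3 holds throughout.

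### 4.1 Linear functionals of a uniform random vector

Conditioning on $Ay$ is explicit for Gaussian vectors, but not for uniform ones. We therefore extract a small Gaussian component from the uniform law. This is a version of the Doeblin–Nummelin splitting; compare [2].

**Lemma 4.1.** *Let $y$ be uniform on $[-1,1]^n$, let $\sigma=1/\log n$, let $A$ have rank at most $m$, and let $g$ be measurable. Let $P$ be a diagonal matrix with independent entries, uniform on $\{0,1\}$. Let $\Pi$ be the orthogonal projection onto the range of $PA^\top$. Up to terms that are negligible as $n\to\infty$, uniformly in $A$ and $g$, the following hold.*

1. *For vectors $z$ of bounded norm,*
$$\mathbb E|z\cdot y-g(Ay)|^2\ge\sigma^2\,\mathbb E|(P-\Pi)z|^2.$$
2. *Let $\mathcal K\subset[-1,1]^n$ be convex, with $\mathbb P(y\notin\mathcal K)$ negligible. Let $H$ be symmetric with $\|H\|\le1$, and let $\|\nabla^2F-H\|\le\epsilon\le1$ on $\mathcal K$. Then*
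$$\mathbb E\big[\mathbf 1_{\mathcal K}|F(y)-g(Ay)|^2\big]\ge\sigma^4\Big(\frac{\|H\|_F^2}{16}-\frac{m+1}4-\epsilon^2n\Big).$$

*Proof.* Let $\mu_1$ be the convolution of the uniform law on $[-1/2,1/2]$ with the centered Gaussian of variance $\sigma^2$. Its density is at most 1. Subtracting $\frac12\mu_1|_{[-1,1]}$ from the uniform law on $[-1,1]$ thus leaves a positive measure; let $\mu_0$ be its normalization. The law $\frac12(\mu_0+\mu_1)$ is within $e^{-1/(8\sigma^2)}$ of the uniform law in total variation.

Consequently there is a coupling under which $y$ agrees, except with negligible probability, with

$$\tilde y=v+\sigma\xi.$$

Here $v\in[-1,1]^n$ and, given $(v,P)$, the vector $\xi$ is standard Gaussian on the range of $P$. Given $(v,P)$, the variable $g(A\tilde y)$ is a function of $\Pi\xi$.

For part 1, we may clip $g$ so that $|g|\le\sqrt n|z|$. By Cauchy–Schwarz, replacing $y$ by $\tilde y$ then has negligible cost. The variance of $z\cdot\tilde y$ given $(v,P,\Pi\xi)$ is $\sigma^2|(P-\Pi)z|^2$.

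For part 2, subtract from $F$ its affine Taylor polynomial at a point of $\mathcal K$, and append the gradient at that point to $A$. The rank is now at most $m+1$, and we redefine $\Pi$ accordingly. On $\mathcal K$ both $F$ and $\nabla F$ are $O(n)$, so we may assume that $g=O(n)$.

Fix $(v,P)$. The Gaussian measure conditioned on the convex set $\{\xi:\tilde y\in\mathcal K\}$ has Poincaré constant at most 1 [3]. On this set, the Hessian of $F(v+\sigma\xi)-\frac{\sigma^2}2\xi^\top H\xi$ has Frobenius norm at most $\sigma^2\epsilon\sqrt n$. Apply the Poincaré inequality to the partial derivatives of this function, and then to the function minus the linear term given by its mean gradient. We obtain a polynomial $\Theta(\xi)$ with quadratic part $\frac{\sigma^2}2\xi^\top H\xi$ and coefficients $O(n)$ such that

$$\mathbb E_\xi\big[\mathbf 1_{\mathcal K}(\tilde y)|F(\tilde y)-\Theta|^2\big]\le\sigma^4\epsilon^2n.$$

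Conditioning on $\Pi\xi$ preserves the Hermite decomposition. Its component of degree two gives

$$\mathbb E_\xi|\Theta-g(A\tilde y)|^2\ge\frac{\sigma^4}2\big(\|PHP\|_F^2-\|\Pi H\Pi\|_F^2\big).$$

Here $\|\Pi H\Pi\|_F^2\le m+1$ and $\mathbb E\|PHP\|_F^2\ge\|H\|_F^2/4$. Now use $|F-g|^2\ge\frac12|\Theta-g|^2-|F-\Theta|^2$ and average over $(v,P)$. The events $\tilde y\notin\mathcal K$ and $\tilde y\ne y$ contribute negligibly, again by Cauchy–Schwarz. ∎

### 4.2 Any number of evaluation points

We prove the lower bound in Theorem 3.2(i) for $\mathcal D$. Consider the $n=2K$ coefficients with frequencies in $(K,2K]$. By Proposition 2.7, the Hessian of $Q_{x_0}$ at $r_*$ in these coefficients can be written as $C_0K^{1-2p}H$, with $\|H\|\le1$ and $\|H\|_F^2\ge c_0K$. Choose

$$\epsilon^2=c_0/128,\qquad K=\lceil16(W+1)/c_0\rceil.$$

The condition $d\ge CW$ ensures that $d\ge4K$. By the same proposition, there is a fixed $\epsilon_0>0$ such that the normalized Hessian at $(r,x)$ is within $\epsilon$ of $H$ whenever $\|r-r_*\|_*\le2\epsilon_0$ and $|x-x_0|\le\epsilon_0$. For every $N\ge1$, at least $cN$ of the points $x_k$ satisfy the second condition.

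Freeze all other coefficients. By Lemma 2.2(2), with probability at least $c$ they define a radius within $\epsilon_0$ of $r_*$. Let $\mathcal K$ be the convex set on which the free part of the radius has $\|\cdot\|_*\le\epsilon_0$. Its complement has negligible probability by Lemma 2.2(1).

For each of the $cN$ points, apply Lemma 4.1(2) to $q_k/(C_0K^{1-2p})$. The expression in parentheses is at least $c_0K/32$. Averaging over the frozen coefficients and the points gives

$$\mathcal D^2\ge c\,K^{2-4p}\,K\,(\log K)^{-4}.$$

Since $K\asymp W$, this is the required bound. ∎

### 4.3 A number of points proportional to the width

We begin with two reductions, which are used again in the next subsection.

First, for $n\le N$, the indices $\lfloor iN/n\rfloor$, $0\le i<n$, select points whose consecutive angular gaps lie in $[\pi/n,4\pi/n]$. The cyclic shifts of this selection cover all points equally often. It therefore suffices to prove a lower bound for an arbitrary family of $n$ points with such gaps.

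Second, for a point $x_k$ of the family, write a radius of the form (1), truncated or not, as

$$r=r_0+\zeta_1\cos(\varphi-\varphi_k)+\zeta_2\sin(\varphi-\varphi_k)+\tilde r,$$

where $\tilde r$ contains the frequencies $j\ge2$. The pair $(\zeta_1,\zeta_2)$ is independent of $\tilde r$ and has constant density on the disc of radius $b$. With $t_k=r_0-r(\varphi_k)$ and a small fixed $\epsilon_1>0$, define

$$\Omega_k=\{\|\tilde r\|_*\le\epsilon_1,\quad2\epsilon_1\le\zeta_2\le3\epsilon_1,\quad|t_k|\le\epsilon_1\}.$$

On this event $\|r-r_0\|_*\le C\epsilon_1$ and $r'(\varphi_k)\ge\epsilon_1$. By Lemma 2.2(2),

$$\mathbb P(\Omega_k,\ t_k\in I)\asymp|I|\qquad\text{for intervals }I\subset[-\epsilon_1,\epsilon_1].\tag{15}$$

We now prove the lower bound in Theorem 3.2(ii) for $\mathcal D$. Take $n=\lceil\theta W\rceil$, $K=W$ and $L=\lceil K^{1+3\kappa}\rceil$. Here $\kappa>0$ is small enough that $3\kappa<\theta$ and $(6p+4)\kappa<2p-3$. As before, write $r(y)=r+\delta$ with $r=r(y_\le,0)$.

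Keep only the points in a fixed arc on which the nominal flux is bounded away from zero. There are at least $cn$ of them. For these points, and for the truncated radius $r$, put

$$E_k=\Omega_k\cap\{K^{-1-2\kappa}\le t_k\le K^{-1-\kappa}\},\qquad h_k=h_{r,x_k}.$$

*Step 1: reduction to a matrix.* On $E_k$ we write $q_k=u_r(x_k)+\int h_k\delta+R_k$. When (12) holds, (7) with $w=K^{-1-2\kappa}/2$ gives $|R_k|\lessapprox K^{2-2p+2\kappa}$. Otherwise $R_k=O(\log K)$, and this case has negligible probability. Hence

$$\mathbb E[\mathbf 1_{E_k}R_k^2]\le CK^{3-4p+4\kappa}.$$

Let $\hat h_k$ be the vector of the integrals of $h_k$ against $\sin j\varphi$ and $\cos j\varphi$, $K<j\le L$, and set

$$\Sigma=\sum_k\mathbb E\big[\mathbf 1_{E_k}\hat h_k\hat h_k^\top\big].$$

Freeze the coefficients outside this frequency band. Apply Lemma 4.1(1) to the band columns of $A$ and to $z=\mathsf B\hat h_k$, where $\mathsf B=\operatorname{diag}(bj^{-p})$. The projection $\Pi$ depends neither on $k$ nor on the frozen coefficients.

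Let $\Pi'$ be the orthogonal projection onto $\mathsf B^{-1}\operatorname{ran}\Pi\subset\operatorname{ran}P$. Then $|(P-\Pi)z|\ge bL^{-p}|(P-\Pi')\hat h_k|$. Since $\mathbb EP=I/2$ and $\operatorname{rank}\Pi'\le W$,

$$\sum_k\mathbb E|q_k-g_k(Ay)|^2\ge\frac{cL^{-2p}}{(\log K)^2}\Big(\frac12\operatorname{tr}\Sigma-W\|\Sigma\|\Big)-CnK^{3-4p+4\kappa}.\tag{16}$$

*Step 2: the trace.* Work on $E_k$ and write $t=t_k$. For small $\epsilon_1$, Lemmas 2.4 and 2.6(2) give $|h_k|\ge c/t$ at the point nearest to $x_k$. Lemma 2.6(1) gives

$$|h_k'|\le Ct^{-2},\qquad\|h_k\|_{L^1}\le C\log K,\qquad\|h_k'\|_{L^2}^2\le Ct^{-3}.$$

The first bound implies $\|h_k\|_{L^2}^2\ge c/t$. By the second, the frequencies up to $K$ contribute at most $CK\log^2K=o(1/t)$ to this squared norm. By the third, those above $L$ contribute at most $CL^{-2}t^{-3}=o(1/t)$. Hence $|\hat h_k|^2\ge c/t$, and (15) gives

$$\operatorname{tr}\Sigma\ge cn\log K.$$

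*Step 3: the operator norm.* Let $v$ be a unit vector, and let $\eta$ be the trigonometric polynomial with coefficients $v$. By Lemma 2.6(1) and (15),

$$v^\top\Sigma v\le C\sum_k\int_0^{K^{-1-\kappa}}\Big(\int\frac{|\eta(\varphi)|}{t+|\varphi-\varphi_k|}\,d\varphi\Big)^2dt.$$

Split the inner integral at $|\varphi-\varphi_k|=\pi/(2n)$. The inner arcs are disjoint, and by Hilbert's inequality the kernel $1/(t+s)$ defines a bounded operator on $L^2(0,\infty)$. These arcs therefore contribute at most $C\|\eta\|_{L^2}^2$.

For the outer parts, Cauchy–Schwarz with the weight $|\varphi-\varphi_k|^{-1}$ bounds the sum of the squares by $Cn\log^2n\,\|\eta\|_{L^2}^2$. After integration in $t$ this is bounded, because $n\le K$. Thus $\|\Sigma\|\le C$.

For large $W$ the trace dominates in (16), and we obtain

$$\mathcal D^2\ge cW^{-2p-6p\kappa}/\log W.$$

Since $\kappa$ is arbitrarily small, the bound follows. ∎

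**Remark 4.2.** The exponent in Proposition 3.5(1) is sharp for the single point $x_0$. If $Ay=y_\le$, the band columns of $A$ vanish, so $\Pi=0$ and the term $W\|\Sigma\|$ disappears from (16). For $d\ge K^{1+\theta}$, Step 2 then gives $\|q_0-\mathbb E[q_0\,|\,y_\le]\|_{L^2}\ge cK^{-p-\epsilon}$. The graded functionals thus improve on truncation by exactly $p-3/2$ in the exponent.

### 4.4 More points than the width

We prove the lower bound in Theorem 3.2(iii). By the first reduction above, we may consider $n=\lceil(1+\theta)W\rceil$ points. We again write $q$ for the vector of their values. The corresponding outputs of a network lie in an affine space $z_0+\mathcal V\subset\mathbb R^n$ with $\dim\mathcal V\le W$. It suffices to show that

$$\mathbb E\operatorname{dist}(q,z_0+\mathcal V)^2\ge cn^{-2}.\tag{17}$$

*Step 1: choice of points.* Put $\theta'=\theta/8$. The coordinate vectors $\mathbf e_k$ satisfy

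$$\sum_k\operatorname{dist}(\mathbf e_k,\mathcal V)^2\ge n-W\ge4\theta'n.$$

Hence at least $3\theta'n$ of them have $\operatorname{dist}(\mathbf e_k,\mathcal V)^2\ge\theta'$.

The zero set of the nominal flux is compact and has measure zero. There is thus a fixed $j_0>0$ such that, for large $n$, at most $\theta'n$ points have $|Ju_{r_0}(x_k)|<j_0$. At least $2\theta'n$ indices satisfy both the distance bound and $|Ju_{r_0}(x_k)|\ge j_0$. From now on $k$ is such an index. We choose $\epsilon_1$ small in terms of $j_0$, using Lemma 2.4(3).

*Step 2: isolating one kink.* Use the full radius $r(y)$ in the definitions of $\Omega_k$ and $t_i$. Let $\ell=\lambda/n$ and $0<\epsilon_2\le1/4$, and set

$$E_k=\Omega_k\cap\{|t_k|\le\ell/2\}\cap\Big\{\sum_{i\ne k}\ell^2/t_i^2\le\epsilon_2^2\Big\}.$$

We claim that $\mathbb P(E_k)\ge c\ell$ if $\lambda$ is fixed and small in terms of $\epsilon_1,\epsilon_2$. By (15), the first two conditions hold with probability at least $c\ell$.

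Under these conditions, $r'(\varphi_k)\ge\epsilon_1$ and $r'$ is uniformly Hölder continuous. Hence $|t_i|\ge\epsilon_1|\varphi_i-\varphi_k|/4$ for all $i\ne k$ within a fixed angular distance of $\varphi_k$. These indices contribute at most $C\lambda^2$ to the sum.

For every other index, the joint density bound of Lemma 2.2(3) gives

$$\mathbb E\big[\mathbf 1_{\{|t_k|\le\ell/2\}}\min\{1,\ell^2/t_i^2\}\big]\le C\ell^2.$$

By Markov's inequality, the event that $|t_k|\le\ell/2$ and these indices contribute more than $\epsilon_2^2/2$ has probability at most $C\lambda\ell/\epsilon_2^2$. This proves the claim.

*Step 3: second differences.* Let $v_k$ be the direction in the $(y_1,y_2)$-plane that adds $\cos(\varphi-\varphi_k)$ to the radius. For $y\in E_k$, the points $y\pm\ell v_k$ lie in the cube. Put

$$Z=q(y+\ell v_k)-2q(y)+q(y-\ell v_k).$$

Along this segment only $x_k$ crosses the interface, and it does so in the middle half. Lemma 2.8 gives

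$$|Z_k|\ge cj_0\ell-C\ell^{1+\gamma},\qquad\sum_{i\ne k}Z_i^2\le C\sum_{i\ne k}\ell^4/t_i^2\le C\epsilon_2^2\ell^2.$$

Choose $\epsilon_2$ small in terms of $j_0$ and $\theta'$. Then $\operatorname{dist}(Z,\mathcal V)\ge c\ell$ for large $n$. At one of the three parameter values, $q$ therefore has distance at least $c\ell/4$ from $z_0+\mathcal V$.

On the set $E_k+\{0,\pm\ell v_k\}$ we have $|t_k|\le3\ell/2$ and $|t_i|\ge3\ell$ for $i\ne k$. These sets are thus disjoint for different $k$. Translations preserve volume, so

$$\mathbb E\operatorname{dist}(q,z_0+\mathcal V)^2\ge c\ell^2\sum_k\mathbb P(E_k)\ge cn\ell^3.$$

This is (17), and the proof of Theorem 3.2 is complete. ∎

### 4.5 Comments on the results

- *Dimensionality.* With few points, the graded functionals capture the kinks and the linear effect of the high frequencies. What remains is their quadratic effect. It behaves like a sum of $W$ terms of size $W^{1-2p}$, whose fluctuation is $W^{3/2-2p}$. For $p=2$ and $p=3$ the exponents are $5/2$ and $9/2$, against $2$ and $3$ for truncation.
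- *Number of points.* Additional points do not change the exponent while $N\le W^{1-\theta}$. When $N$ is proportional to $W$, the first layer can no longer resolve the shape near every point. When $N\ge(1+\theta)W$, the last layer cannot reproduce the separate kinks, and faster decay in (1) no longer improves the rate. This last obstruction is already present for $d=4$.
- *Comparison with experiments.* For the elliptic problem and $W=10$, the errors reported in [19] are between $0.012\%$ and $0.09\%$ for one point, and between $0.40\%$ and $0.95\%$ for 64 points. This gap agrees qualitatively with Theorem 3.2. Our bounds are asymptotic and do not predict these values.

## 5 Conclusions

We have determined how the width of a deep network limits its accuracy for point values near a stochastic interface. The exponent falls from $2p-3/2$ to $p$ and then to $3/2$ as the number of points grows past the width. In the last regime, supplying the evaluation point as an input restores the exponent $p$.

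The third rate is sharp up to constants, and the first two are sharp up to factors $W^{o(1)}$. We have not resolved the narrow transitions between the regimes, bounded the depth needed to attain the rates, or studied training. The range $p\le3/2$ and the Helmholtz transmission problem are not covered.
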